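# The price of adaptive trimming: a sharp factor of three for symmetric data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the trimming parameter of a trimmed mean can be chosen from an i.i.d. sample with an arbitrary symmetric distribution. We work in the regime where the failure probability $\alpha$, the ratio $\log(1/\alpha)/n$ and the fraction $\epsilon$ of adversarial outliers are small. The benchmark is the exact error quantile of the best trimmed mean for the distribution at hand. No estimator is uniformly within a factor smaller than $3-o(1)$ of this benchmark. A simple data-driven choice of fractional trimming attains $3+o(1)$, with failure probability $(1+o(1))\alpha$ and without moment, smoothness or shape conditions. For Winsorized means the optimal factor diverges, and the sample median already attains it.

**Keywords:** trimmed mean, adaptive estimation, oracle inequalities, lower bounds, robustness.

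## 1 Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from a distribution $P$ that is symmetric about an unknown point $\mu$, with order statistics $X_{(1)}\le\dots\le X_{(n)}$. The trimmed means
$$\overline X_{n,k}:=\frac1{n-2k}\sum_{i=k+1}^{n-k}X_{(i)},\qquad 0\le k<n/2,$$
range from the sample mean to the sample median $M$. Which of them estimates $\mu$ best depends on $P$.

For a fixed regular $P$ and $n\to\infty$, choosing $k$ from the data costs nothing [Jaeckel, 1971]. The thesis [Fernandez-Rico, 2022] takes up the finite-sample problem. Its Theorem 2.22 shows that a Lepskii-type rule matches the best of a family of error *bounds*, up to a constant and a union bound over the candidates. We ask how far such a result can be improved for symmetric data: can one match the true error of the best trimmed mean?

Let $\rho(P,\alpha,\epsilon)$ be the smallest error that some $\overline X_{n,k}$ guarantees with probability $1-\alpha$ when an adversary may replace $\epsilon n$ points. The case $\epsilon=0$ is included. Set
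$$a:=\sqrt{\frac{2\log(1/\alpha)}n}+2\epsilon .$$

**Theorem 1.1** (Main result). *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds whenever $\alpha\le c$ and $a\le c$.*

1. *For every estimator there are a symmetric $P$ with a positive smooth density and an $\epsilon$-contamination under which the error exceeds $3(1-\eta)\,\rho(P,\alpha,\epsilon)$ with probability greater than $2\alpha$.*
2. *There is a rule for choosing a fractional trimming $\widehat k$ from the data such that, for every symmetric $P$ and every $\epsilon$-contamination, the error of $\overline X_{n,\widehat k}$ exceeds $3(1+\eta)\,\rho(P,\alpha,\epsilon)$ with probability at most $(1+\eta)\alpha$.*

This is a special case of Theorems 5.1 and 6.2. We also obtain the following results, the first two in the same regime.

- *Unknown confidence and contamination.* A rule tuned to a more demanding pair $(\alpha_0,\epsilon_0)$, with parameter $a_0\ge a$, loses the factor $1+2a_0/a$ at $(\alpha,\epsilon)$. For bounded $a_0/a$, every estimator that has some finite factor at $(\alpha_0,\epsilon_0)$ loses this much.
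- *Winsorization.* Against the best Winsorized mean the optimal factor is $(1+o(1))/a$, and the median attains it.
- *Mean squared error.* Under this criterion, two fixed symmetric distributions already force a factor of order $n$.

**1.1 Main proof ideas.** The obstruction comes from rounded data. A discrete Laplace law can be centered at an atom or halfway between two atoms. In the first case the median is exact. In the second, a slightly wider window is three times as accurate as the median. For a suitable atom size the two cases cannot be distinguished at level $\alpha$.

For the upper bound, we start from the median and reduce the trimming until the estimate enters a distribution-free confidence interval. If the median and the interval are both inaccurate, then $P$ gives little mass to every short interval. We show that this makes *all* trimmed means inaccurate. No union bound over $k$ is needed.

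**1.2 Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 bounds the error of a fixed trimmed mean from below. Section 5 contains the example and Section 6 the matching estimator. Section 7 treats Winsorization and mean squared error.

## 2 Related work

**2.1 Adaptive trimming.** Data-dependent trimming was suggested in [Tukey, 1962]. The asymptotic theory in [Jaeckel, 1971, Hall, 1981, Léger and Romano, 1990, Jurečková et al., 1994] concerns a fixed symmetric distribution under regularity conditions. Finite-sample bounds for deterministic $k$ appear in [Fernandez-Rico, 2022, Oliveira et al., 2025].

The closest result to ours is [Fernandez-Rico, 2022, Theorem 2.22], which builds on [Lepskii, 1991, Orenstein, 2018]. It does not require symmetry, whereas we do. In exchange, Theorem 6.2 compares with true errors, covers every $k$ up to the median, allows contamination, and has the optimal constant.

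**2.2 Estimating a center of symmetry.** Asymptotically efficient estimation for each fixed density goes back to [Stone, 1975]. Finite-sample counterparts involve a smoothed Fisher information [Gupta et al., 2023] or shape constraints [Compton and Valiant, 2025, Wang and Gao, 2026]. Compton and Valiant also show that the two-point testing rate is unattainable over symmetric unimodal laws. These papers use different benchmarks from ours.

**2.3 Borrowed ideas.** The confidence interval we use is that of [Schuster and Narvarte, 1973], which inverts the symmetry test of [Butler, 1969]. Its asymptotic length was studied in [Rao et al., 1975]. The reduction of contamination to a shift of order statistics is Proposition 2.7 of the thesis. Our lower bounds are two-point superefficiency arguments, in the tradition of [Lepskii, 1991, Brown and Low, 1996].

## 3 Assumptions

### 3.1 The data and the benchmark

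**Assumption 3.1** (Symmetric data). The variables $X_1,\dots,X_n$ are i.i.d. with law $P$, and $X_1-\mu$ has the same law as $\mu-X_1$.

An *$\epsilon$-contamination* of $X=(X_1,\dots,X_n)$ is a random vector $X'$ that differs from $X$ in at most $\epsilon n$ coordinates. It may depend on $X$ and on extra randomness. We always assume that $m:=\epsilon n$ is an integer.

**Definition 3.2** (Radii). For a measurable $\widehat E:\mathbb R^n\to\mathbb R$, let $R(\widehat E;P,\alpha,\epsilon)$ be the smallest $r\in[0,\infty]$ such that $\mathbb P[|\widehat E(X')-\mu|>r]\le\alpha$ for every $\epsilon$-contamination. The oracle radii are
$$\rho(P,\alpha,\epsilon):=\min_{k}R(\overline X_{n,k};P,\alpha,\epsilon),\qquad \rho^{W}(P,\alpha,\epsilon):=\min_{k}R(\overline X^{W}_{n,k};P,\alpha,\epsilon).$$
The minima are over integers $0\le k<n/2$, and the Winsorized mean is
$$\overline X^W_{n,k}:=p\,\overline X_{n,k}+\frac kn\left(X_{(k+1)}+X_{(n-k)}\right),\qquad p:=1-\frac{2k}n .$$

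Throughout, $\eta\in(0,1)$ is fixed and $\delta:=\eta/200$. The constant $c>0$ depends only on $\eta$ and is taken small enough. Outside §7.2 we assume $\alpha\le c$ and $a\le c$. We write
$$s:=\sqrt{2\log(1/\alpha)/n},\qquad A:=(1+\delta)s+2\epsilon,\qquad z:=(1-4\delta)A.$$
Thus $A$ is as small, and $\sqrt n\,s$ as large, as we wish in terms of $\delta$. In particular,
$$e^{-n(1+\delta)^2s^2/2}=\alpha^{(1+\delta)^2}\le\delta\alpha. \tag{3.1}$$
Finally, $\psi_t(x):=\max\{-t,\min\{x,t\}\}$, applied coordinatewise to vectors.

### 3.2 Standard inequalities

Let $\overline\xi$ be the average of $n$ i.i.d. copies of a variable $\xi$ with $|\xi|\le u$, and let $y>0$. The inequalities of Hoeffding and Bernstein [Boucheron et al., 2013, Chapter 2] state that each of the events
$$\{\overline\xi\le\mathbb E\xi-uy\},\qquad \{\overline\xi\le \mathbb E\xi-y\|\xi\|_{L^2}-uy^2/6\}$$
has probability at most $e^{-ny^2/2}$.

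Kolmogorov's converse inequality [Ledoux and Talagrand, 1991, Lemma 8.1] applies to centered $\xi$ with variance $\sigma^2$. It gives $\mathbb P[\overline\xi>y\sigma]\ge e^{-(1+\delta)ny^2/2}$, provided $\sqrt n\,y$ is large enough and $yu/\sigma$ is small enough, in terms of $\delta$ only. Since $\alpha^{1-\delta}\ge8\alpha$, we obtain
$$\mathbb E\xi=0\ \text{ and }\ \sigma\ge\delta u\quad\Longrightarrow\quad\mathbb P\left[\overline\xi>(1-\delta)s\sigma\right]\ge8\alpha. \tag{3.2}$$

We also use two other facts. For independent variables, two increasing events are positively correlated [Harris, 1960]. The empirical distribution function of $N$ i.i.d. points is uniformly within $y$ of its mean, except with probability at most $2e^{-2Ny^2}$ [Massart, 1990].

## 4 General finite-sample bounds

In this section we make Assumption 3.1 with $\mu=0$.

If $k<m$, both $\overline X_{n,k}$ and $\overline X_{n,k}^W$ have infinite radius. For $k\ge m$, call $x_{(k+m+1)},\dots,x_{(n-k+m)}$ the *window* of $x\in\mathbb R^n$. It has $np$ entries. Let $T_k(x)$ be their average, and set
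$$W_k(x):=p\,T_k(x)+\frac kn\left(x_{(k+m+1)}+x_{(n-k+m)}\right).$$
A contamination satisfies $x'_{(i)}\le x_{(i+m)}$ for $i\le n-m$, with equality if the $m$ smallest points are replaced by $x_{(n)}$. Hence $T_k(x)$ and $W_k(x)$ are the largest values that the adversary can give to the trimmed and Winsorized means. The smallest values are $-T_k(-x)$ and $-W_k(-x)$.

**Lemma 4.1.** *Let $Z$ be $T_k$ or $W_k$, and let $r,t>0$.*

1. *If the corresponding estimator has radius at most $r$, then $\mathbb P[Z(X)>r]\le(1+\delta)\alpha/2$.*
2. *$\mathbb P[Z(X)>r]\ge\frac12\,\mathbb P[Z(\psi_t(X))>r]$.*

*Proof.* The events $\{Z(X)>r\}$ and $\{Z(-X)>r\}$ have the same probability $q$. In item 1 their union has probability at most $\alpha$, since the adversary can exploit whichever occurs. One event is increasing and the other decreasing, so Harris' inequality bounds the probability of their intersection by $q^2$. Thus $2q\le\alpha+q^2\le\alpha+\alpha^2$.

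For item 2, the maps $\psi_t$ and $x\mapsto x-\psi_t(x)$ are odd and nondecreasing. Therefore
$$Z(X)=Z(\psi_t(X))+Z(X-\psi_t(X)),$$
and both terms are nondecreasing in each $X_i$. The second term dominates the trimmed or Winsorized mean of a symmetric sample, so it is nonnegative with probability at least $1/2$. Harris' inequality finishes the proof. □

Let $G(t):=\mathbb P[|X_1|\le t]$. We may write $X_i=\operatorname{sgn}(V_i)\,G^{-1}(|V_i|)$, with the $V_i$ i.i.d. uniform on $[-1,1]$. For $t\ge0$ we then have $\pm X_i>t$ if and only if $\pm V_i>G(t)$. Define the shifted counts
$$N_+(u):=\#\{i:V_i>u\}+m,\qquad N_-(u):=\#\{i:V_i<-u\}-m .$$
Counting the window entries above $t$ and below $-t$ gives
$$np\,T_k(X)=\int_0^\infty\left[\phi(N_+(G(t)))-\phi(N_-(G(t)))\right]dt,\qquad \phi(y):=\min\{(y-k)_+,np\}. \tag{4.1}$$

The next lemma says that all central ranks are displaced by about $nA/2$ with probability well above $\alpha$.

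**Lemma 4.2.** *There is an event $\mathsf{Shift}$, of probability at least $4\alpha$, on which*
$$\forall u\in[0,\delta]:\qquad N_+(u)\ge\frac n2(1-u+z),\qquad N_-(u)\le\frac n2(1-u-z).$$

*Proof.* Let $n_\pm:=\#\{i:\pm V_i>0\}$. By (3.2), $n_+-n_-\ge(1-\delta)ns$ with probability at least $8\alpha$. Given the signs, the $|V_i|$ are i.i.d. uniform on $[0,1]$. So, with conditional probability at least $1-4e^{-8}\geq 1/2$,
$$\left|\#\{i:\pm V_i>u\}-(1-u)n_\pm\right|\le2\sqrt n\le\delta ns/2$$
for both signs and all $u\in[0,1]$. For $u\le\delta$ this gives the claimed inequalities with $(1-3\delta)s+2\epsilon$ in place of $z$. That number is at least $z$. □

Let $j:=\lfloor n/2\rfloor+1+m$. The contaminated median is at most $X_{(j)}$. We now show that very narrow windows inherit the errors of the median.

**Lemma 4.3.** *Let $\Delta\ge0$.*

1. *If $G(\Delta)\ge A$, then $\mathbb P[X_{(j)}>\Delta]\le\delta\alpha$.*
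2. *Suppose $\mathbb P[X_{(j)}>\Delta]>(1+3\delta)\alpha/2$ and $p\le A/10$. Then $\mathbb P[Z(X)>\Delta/2]>(1+\delta)\alpha/2$ for both $Z=T_k$ and $Z=W_k$.*

*Proof.* If $X_{(j)}>\Delta$, the variables $2\cdot\mathbf 1\{X_i\le\Delta\}-1$ have average at most $2\epsilon$. Their mean is $G(\Delta)$. Item 1 follows from Hoeffding's inequality and (3.1).

For item 2, let $v:=\max\{G(\Delta),A/2\}$. On $\mathsf{Shift}$ we have $N_+(A/2)>n/2$, and hence $V_{(j)}>A/2$. So, whichever value $v$ takes,
$$\mathbb P[V_{(j)}>v]>(1+3\delta)\alpha/2 .$$
Condition on $V_{(j)}=y>v$. The number of positive values among the $j-1$ smaller $V_i$ is binomial with mean $(j-1)y/(1+y)\ge nA/5$. By Chebyshev's inequality it is at least $nA/10$, except with probability at most $20/(nA)\le\delta$.

Only $\lfloor n/2\rfloor-k\le nA/20$ window entries have index below $j$. So on this event the whole window is nonnegative. Moreover, at least $\lceil n/2\rceil-k\ge np/2$ of its entries exceed $\Delta$, including the top one. Thus $Z(X)>\Delta/2$. Finally, $(1-\delta)(1+3\delta)\ge1+\delta$. □

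## 5 A lower bound for all estimators

Let $(\alpha_0,\epsilon_0)$ be a second pair with $\epsilon_0n$ an integer, and put $a_0:=\sqrt{2\log(1/\alpha_0)/n}+2\epsilon_0$.

**Theorem 5.1** (Price of adaptation). *Assume $\alpha_0\le\alpha\le c$, $\epsilon\le\epsilon_0$ and $a_0\le\min\{c,a/\eta\}$. For every $0<C<\infty$ there are symmetric distributions $P_0,P_1$, with positive $C^\infty$ densities, such that no estimator $\widehat E$ satisfies both*
$$R(\widehat E;P_0,2\alpha_0,\epsilon_0)\le C\,\rho(P_0,\alpha_0,\epsilon_0)$$
*and*
$$R(\widehat E;P_1,2\alpha,\epsilon)\le(1-\eta)\left(1+\frac{2a_0}a\right)\rho(P_1,\alpha,\epsilon).$$

The estimator here may know the pair $\{P_0,P_1\}$, and it may fail twice as often as the oracle. Taking $(\alpha_0,\epsilon_0)=(\alpha,\epsilon)$ and $C=3$ gives item 1 of Theorem 1.1.

### 5.1 The example

Given $\gamma\in(0,1)$, let $\lambda:=(1-\gamma)/(1+\gamma)$. For $v\in[0,\gamma]$ define a law on $\mathbb Z$ by
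$$Q_v\{-i\}:=\frac{1+v}2(1-\lambda)\lambda^i,\qquad Q_v\{1+i\}:=\frac{1-v}2(1-\lambda)\lambda^i\qquad(i\ge0). \tag{5.1}$$
Both ends of this family are symmetric. The law $Q_0$ is symmetric about $1/2$, and $Q_\gamma\{x\}=\gamma\lambda^{|x|}$ is symmetric about $0$.

In this section we take
$$\gamma:=(1-3\delta)(a+a_0).$$
Let $\widetilde Q_v$ be the convolution of $Q_v$ with $\mathcal N(0,\tau^2)$. Set $P_0:=\widetilde Q_\gamma$ and $P_1:=\widetilde Q_0$.

**Lemma 5.2.** *Under the assumptions of Theorem 5.1, for every $\kappa>0$ there is $\tau>0$ such that $\rho(P_0,\alpha_0,\epsilon_0)\le\kappa$, $\rho^W(P_0,\alpha_0,\epsilon_0)\le\kappa$, and*
$$\rho(P_1,\alpha,\epsilon)\le\frac{1+\delta}{1-10\delta}\cdot\frac a{2(a+2a_0)}+\kappa,\qquad \rho^W(P_1,\alpha,\epsilon)\le\frac{(1+\delta)a}2+\kappa .$$

*Proof.* For small $\tau$, the Gaussian noise moves every point by at most $\kappa$, except with probability $\alpha_0/2$. It then moves $T_k$ and $W_k$ by at most $\kappa$. So it suffices to treat the lattice samples, with failure probabilities $\alpha_0/2$ and $\alpha/2$.

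Under $Q_\gamma$ we have $G(0)=\gamma\ge(1-3\delta)(1+\eta)a_0\ge(1+\delta)a_0$. Apply item 1 of Lemma 4.3 at $(\alpha_0,\epsilon_0)$, to the sample and to its reflection. Except with probability $2\delta\alpha_0$, every contaminated median equals $0$. The median is both a trimmed and a Winsorized mean, so the first two bounds follow.

Under $Q_0$, the set $\{0,1\}$ has mass $1-\lambda=2\gamma/(1+\gamma)\ge2(1-4\delta)(a+a_0)$. Choose $k:=\lceil n(\lambda+A)/2\rceil$. Since $A+2/n\le(1+2\delta)a$,
$$p\ge1-\lambda-A-2/n\ge(1-10\delta)(a+2a_0)>A.$$
By Hoeffding's inequality and (3.1), except with probability $2\delta\alpha$,
$$\#\{i:X_i\ge2\}\le k-m\qquad\text{and}\qquad\#\{i:X_i\ge1\}\le\frac n2\left(1+(1+\delta)s\right).$$
Then at most $n(p+A)/2<np$ window entries equal $1$, and all the others are at most $0$. Therefore
$$T_k(X)\le\frac12+\frac A{2p},\qquad W_k(X)\le\frac{p+A}2+\frac kn=\frac12+\frac A2 .$$
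The lower deviations are symmetric, and $A\le(1+\delta)a$. □

### 5.2 The testing argument

**Lemma 5.3.** *Under the assumptions of Theorem 5.1, for every $\tau>0$ and every estimator,*
$$R(\widehat E;P_0,2\alpha_0,\epsilon_0)+R(\widehat E;P_1,2\alpha,\epsilon)\ge1/2 .$$

*Proof.* We first prove the following statement. It holds equally with $(\alpha_0,\epsilon_0,a_0)$ in place of $(\alpha,\epsilon,a)$.

**Claim.** *Let $u,v\in[0,\gamma]$ with $|u-v|\le(1-3\delta)a$, and let $H\subset\mathbb R^n$ satisfy $\widetilde Q_v^{\otimes n}(H)\ge1/2$. Then a sample from $\widetilde Q_u$ has an $\epsilon$-contamination that lies in $H$ with probability at least $3\alpha$.*

Choose $u'$ between $u$ and $v$ with
$$|u-u'|\le2(\epsilon-\delta a)_+,\qquad|u'-v|\le(1-\delta)s .$$
The function $\log(dQ_v/dQ_{u'})$ takes the two values $\log\frac{1\pm v}{1\pm u'}$, so it is bounded by $2s$ in absolute value. Its $Q_v$-mean, as a function of $v$, vanishes to first order at $u'$ and has second derivative $1/(1-v^2)\le1+\delta$. This mean is therefore at most $(1-\delta)s^2/2$.

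By Chebyshev's inequality, the log-likelihood ratio of the lattice sample is at most $(1-\delta)ns^2/2+4\sqrt n\,s$ with $Q_v$-probability at least $3/4$. The noise has the same law under both parameters. Hence
$$\widetilde Q_{u'}^{\otimes n}(H)\ge\frac14\,\alpha^{1-\delta}\,e^{-4\sqrt{2\log(1/\alpha)}}\ge4\alpha .$$

The total variation distance between $\widetilde Q_u$ and $\widetilde Q_{u'}$ is at most $(\epsilon-\delta a)_+$. Couple the two samples optimally, coordinate by coordinate. If $\epsilon\le\delta a$, they coincide. Otherwise, by Chernoff's bound, they differ in more than $\epsilon n$ places with probability at most
$$e^{-n\delta^2a^2/(2\epsilon)}\le e^{-n\delta^2a}\le\alpha .$$
The adversary substitutes the second sample whenever the budget allows. This proves the Claim.

Now suppose the two radii $r_0,r_1$ in the lemma satisfy $r_0+r_1<1/2$. Let $H:=\{|\widehat E|\le r_0\}$ and $v:=(1-3\delta)a$, so that $\gamma-v=(1-3\delta)a_0$.

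If $\widetilde Q_v^{\otimes n}(H)\ge1/2$, apply the Claim with $u=0$. Since $|\widehat E-1/2|>r_1$ on $H$, this contradicts the definition of $r_1$. Otherwise apply it to the complement of $H$, with $u=\gamma$ and the pair $(\alpha_0,\epsilon_0)$. This contradicts the definition of $r_0$. □

*Proof of Theorem 5.1.* If both inequalities held, Lemma 5.2 would bound the sum of the two radii by
$$\frac{(1-\eta)(1+\delta)}{2(1-10\delta)}+\left(C+1+\frac2\eta\right)\kappa .$$
This is less than $1/2$ for small $\kappa$, contradicting Lemma 5.3. □

## 6 Adaptive trimming

### 6.1 The estimator

For an integer $0\le h<n$, define
$$L_h:=\max_{i+i'=n+1-h}\frac{X_{(i)}+X_{(i')}}2,\qquad U_h:=\min_{i+i'=n+1+h}\frac{X_{(i)}+X_{(i')}}2,$$
where $1\le i,i'\le n$. Write $\xi_{\theta,t}(x):=\mathbf 1\{x\le\theta+t\}+\mathbf 1\{x\le\theta-t\}-1$. Directly from the definition,
$$U_h>\theta\iff\forall t\in\mathbb R:\ \sum_{i=1}^n\xi_{\theta,t}(X_i)\le h. \tag{6.1}$$
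Changing one point changes these sums by at most $2$. Using primes for the contaminated sample, we get
$$U_{h-2m}\le U'_h\le U_{h+2m}\qquad(2m\le h<n-2m). \tag{6.2}$$

We recall the coverage property, in a form that allows atoms.

**Lemma 6.1.** *Under Assumption 3.1, each of $\mathbb P[U_h<\mu]$ and $\mathbb P[L_h>\mu]$ is at most $e^{-h^2/(2n)}$.*

*Proof.* Let $\mu=0$. If $U_h<0$, there are $i\le i'$ with $i+i'=n+1+h$ and $X_{(i)}+X_{(i')}<0$. Put $t:=-X_{(i)}>0$. At least $i$ points are $\le-t$, and at most $n-i'$ points are $\ge t$. So the signs of the points with $|X_l|\ge t$ sum to less than $-h$.

Given the absolute values, such sums are partial sums of at most $n$ independent signs, ordered by decreasing $|X_l|$. The maximal form of Hoeffding's inequality gives the bound. The case of $L_h$ is symmetric. □

Extend $k\mapsto\overline X_{n,k}$ to real $k\in[0,\lceil n/2\rceil-1]$ by linear interpolation. **Let $\widehat k$ be the largest $k$ that minimizes the distance from $\overline X_{n,k}$ to $[L_h,U_h]$.** If this interval is empty, use the median. Explicitly, the estimator $\widehat\mu_h:=\overline X_{n,\widehat k}$ is
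$$\widehat\mu_h=\begin{cases}\max\{U_h,\ \min_k\overline X_{n,k}\}&\text{if }L_h\le U_h<M,\\ \min\{L_h,\ \max_k\overline X_{n,k}\}&\text{if }M<L_h\le U_h,\\ M&\text{otherwise.}\end{cases} \tag{6.3}$$
It is affine equivariant and takes linear time after sorting.

**Theorem 6.2** (Sharp oracle inequality). *Assume $\alpha_0\le c$ and $a_0\le c$, and set*
$$h:=\left\lceil\sqrt{2n\left(\log(1/\alpha_0)+\log\log(1/\alpha_0)\right)}\,\right\rceil+2\epsilon_0n .$$
*Then, for every symmetric $P$, every $\alpha\in[\alpha_0,c]$ and every $\epsilon\le\epsilon_0$,*
$$R\left(\widehat\mu_h;P,(1+\eta)\alpha,\epsilon\right)\le(1+\eta)\left(1+\frac{2a_0}a\right)\rho(P,\alpha,\epsilon).$$

The constant $c$ does not depend on $P$. A small fixed $\alpha$ is allowed as $n\to\infty$, so there is no hidden $\log\log n$ cost. Taking $(\alpha_0,\epsilon_0)=(\alpha,\epsilon)$ gives item 2 of Theorem 1.1.

### 6.2 Either the median or the interval is accurate

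Let $\mu=0$, $B:=(1+\delta)a_0$ and $w:=A+B$. Note that $A\le B$ and $h\le nB$.

**Proposition 6.3.** *In the setting of Theorem 6.2, let $m\le k<n/2$ be an integer and let $r>0$ satisfy*
$$\mathbb P[T_k(X)>r]\le(1+\delta)\alpha/2. \tag{6.4}$$
*Set $\Delta:=(1+10\delta)(1+2B/A)\,r$. Then*
$$\mathbb P[X_{(j)}>\Delta]\le(1+3\delta)\alpha/2\qquad\text{or}\qquad\mathbb P[U_{h+2m}>\Delta]\le\delta\alpha .$$

*Proof.* Assume that both inequalities fail. We first show that $P$ is spread out, and then contradict (6.4) in three ranges of $p=1-2k/n$.

**Step 1: $P$ is spread out.** Lemma 4.3 gives $G(\Delta)\le A$. By (6.1), with probability greater than $\delta\alpha$,
$$\forall t\in\mathbb R:\quad\frac1n\sum_i\xi_{\Delta,t}(X_i)\le B+2\epsilon. \tag{6.5}$$
By symmetry, $\mathbb E\,\xi_{\Delta,t}(X_1)=P[t-\Delta,t+\Delta]$. Hoeffding's inequality and (3.1) show that this mass is at most $B+2\epsilon+(1+\delta)s=w$, for every $t$. Hence
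$$G(\Delta)\le A,\qquad G(i\Delta)\le iw\quad(i=2,3,\dots). \tag{6.6}$$

We also need a bound that involves the variance. Let $\sigma(t):=\|\psi_t(X_1)\|_{L^2}$ and
$$f(t):=\frac{(1+\delta)s\,\sigma(t)+2\epsilon\,t}A .$$
This function is continuous and nondecreasing, and $\sigma(t)\le f(t)\le t$.

Fix $t\ge0$ and put $u:=t+\Delta$. By (6.5), the variables
$$\zeta_i:=\int_0^u\xi_{\Delta,y}(X_i)\,dy=\psi_u(\Delta-X_i)$$
have average at most $(B+2\epsilon)u$ with probability greater than $\delta\alpha$. The sum $\psi_u(\Delta-x)+\psi_u(\Delta+x)$ is always nonnegative, and equals $2\Delta$ for $|x|\le t$. So $\mathbb E\zeta_1\ge\Delta G(t)$. Also $\|\zeta_1\|_{L^2}\le\sigma(t)+\Delta$. Bernstein's inequality and (3.1) now give
$$\begin{aligned}\Delta G(t)&\le(B+2\epsilon)u+(1+\delta)s(\sigma(t)+\Delta)+A^2u/6\\&\le(1+\delta)Bt+Af(t)+2w\Delta.\end{aligned} \tag{6.7}$$

**Step 2: $p\le A/10$.** Since $\Delta/2>r$, item 2 of Lemma 4.3 contradicts (6.4).

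**Step 3: $A/10<p\le\delta/2$.** This is the range that produces the constant. Let $d(u)$ be the length of $[u-z,u+z]\cap[-p,p]$. It is nonincreasing for $u\ge0$. On $\mathsf{Shift}$,
$$\forall u\in[0,1]:\quad\phi(N_+(u))-\phi(N_-(u))\ge\frac n2\,d(u).$$
For $u\le\delta$ this follows by substituting the bounds of Lemma 4.2 and $k=n(1-p)/2$. For $u>\delta$ it holds because $d(u)=0$ and $N_-(u)\le N_-(\delta)\le k$.

By (4.1) and (6.6), on $\mathsf{Shift}$,
$$T_k(X)\ge\frac\Delta{2p}\Big(d(A)+\sum_{i\ge2}d(iw)\Big)=\frac\Delta2\cdot\frac{|S\cap[0,p]|}p,$$
where $|\cdot|$ denotes Lebesgue measure and
$$S:=[A-z,A+z]\cup\bigcup_{i\ge2}[iw-z,iw+z].$$
These intervals are disjoint, since $w\ge2A>2z$.

The ratio $|S\cap[0,p]|/p$ increases while $p\in S$ and decreases otherwise. Over $p\ge A/10$ it therefore suffices to check $p=A/10$ and the points $p=iw-z$, $i\geq2$. At $p=iw-z$ the ratio is
$$\frac{2z(i-1)}{iw-z}\ge\frac{2z}{2w-z}.$$
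At $p=A/10$ it is $1-40\delta\ge2/3\ge2z/(2w-z)$. So, with probability at least $4\alpha$,
$$T_k(X)\ge\frac{z\Delta}{2w-z}\ge\frac{(1-4\delta)(1+10\delta)}{1+2\delta}\,r>r .$$
This contradicts (6.4).

**Step 4: $p>\delta/2$.** Let $\theta:=(1+7\delta)pr/A$. Since $(1+\delta)(1+7\delta)\le(1-\delta)(1+10\delta)$, inequality (6.7) yields
$$G(t)\le(1-\delta)\,p\,\frac{Bt+Af(t)}{(A+2B)\theta}+2w. \tag{6.8}$$

We claim that $f(2\theta)>\theta$. Otherwise $f(t)\le\min\{t,\theta\}$ on $[0,2\theta]$. Then (6.8), $p\le1$ and $A\le B$ give
$$\sigma(2\theta)^2=\int_0^{2\theta}2t(1-G(t))\,dt\ge\theta^2\left(4-8w-(1-\delta)\frac{11A+16B}{3(A+2B)}\right)\ge\theta^2(1+3\delta-8w).$$
The right side exceeds $\theta^2$, which is impossible because $\sigma\le f$.

So we may fix $t\in(0,2\theta]$ with $f(t)=\theta$. By (6.8), $G(t)\le(1-\delta)p+2w\le p-2A$. Consequently,
$$\mathbb P[X_1>t]=\mathbb P[X_1<-t]\ge\frac{k+m}n+s .$$
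By Hoeffding's inequality, except with probability $2e^{-2ns^2}=2\alpha^4$, at least $k+m$ points lie on each side of $[-t,t]$. On that event, $Y:=\psi_t(X)$ and its average $\overline Y$ satisfy
$$p\,T_k(Y)=\overline Y+2\epsilon t .$$

Next, $\overline Y\ge s\left((1-\delta)\sigma(t)-\delta t\right)$ with probability at least $8\alpha$. This follows from (3.2) if $\sigma(t)\ge\delta t$, and from symmetry otherwise. Hence, with probability at least $4\alpha$,
$$p\,T_k(Y)\ge Af(t)-3\delta At\ge(1-6\delta)A\theta>pr .$$
Item 2 of Lemma 4.1 gives $\mathbb P[T_k(X)>r]\ge2\alpha$, which contradicts (6.4). □

*Proof of Theorem 6.2.* By equivariance we may take $\mu=0$. Let $k$ attain $\rho(P,\alpha,\epsilon)$ and let $r>\rho(P,\alpha,\epsilon)$. Then $k\ge m$, and Lemma 4.1 gives (6.4). Take $\Delta$ as in Proposition 6.3.

Fix a contamination and let $\mathsf{Cover}:=\{L'_h\le0\le U'_h\}$. By (6.2), its mirror image and Lemma 6.1, this event fails with probability at most
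$$2e^{-(h-2m)^2/(2n)}\le\frac{2\alpha_0}{\log(1/\alpha_0)}\le\delta\alpha .$$
Suppose $\mathsf{Cover}$ holds and $\widehat\mu_h(X')>0$. Then the second case of (6.3) is excluded, and the other two give
$$\widehat\mu_h(X')\le\min\left\{M',\max\{U'_h,\overline{X'}_{n,k}\}\right\}\le\min\left\{X_{(j)},\max\{U_{h+2m},T_k(X)\}\right\}.$$
In either alternative of Proposition 6.3, using (6.4) in the second, we conclude that
$$\mathbb P\left[\mathsf{Cover},\ \widehat\mu_h(X')>\Delta\right]\le(1+3\delta)\alpha/2 .$$
The lower tail is symmetric, so $\mathbb P[|\widehat\mu_h(X')|>\Delta]\le(1+4\delta)\alpha$. Finally, $\Delta\le(1+10\delta)(1+\delta)(1+2a_0/a)\,r$. Let $r$ decrease to $\rho(P,\alpha,\epsilon)$. □

## 7 Two settings with no constant factor

### 7.1 Winsorized means

Against the Winsorized oracle, no estimator improves on the worst-case factor of the plain median, to first order.

**Theorem 7.1.** *Assume $\alpha\le c$ and $a\le c$.*

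1. *For every estimator there is a symmetric $P$, with a positive smooth density, such that $R(\widehat E;P,2\alpha,\epsilon)>(1-\eta)\,a^{-1}\rho^W(P,\alpha,\epsilon)$.*
2. *For every symmetric $P$, $R(M;P,(1+\eta)\alpha,\epsilon)\le(1+\eta)\,a^{-1}\rho^W(P,\alpha,\epsilon)$.*

*Proof.* For item 1, use the pair of §5.1 with $(\alpha_0,\epsilon_0)=(\alpha,\epsilon)$. If the inequality failed at both laws, Lemma 5.2 would bound the sum of the radii by $(1-\eta)(1+\delta)/2+2\kappa/a$. For small $\kappa$ this contradicts Lemma 5.3.

For item 2, let $\mu=0$, let $k$ attain $\rho^W$, and take $r>\rho^W$. Put $\Delta:=(1+5\delta)r/A$. It suffices to show that $\mathbb P[X_{(j)}>\Delta]\le(1+3\delta)\alpha/2$. Suppose not. Then Lemma 4.3 and item 1 of Lemma 4.1 give $G(\Delta)\le A$ and $p>A/10$.

As in (4.1),
$$n\,W_k(\psi_\Delta(X))=\int_0^\Delta\left[\chi(N_+(G(t)))-\chi(N_-(G(t)))\right]dt .$$
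Here $\chi(y)$ equals $0$ for $y\le k$, equals $y$ for $k<y<n-k$, and equals $n$ for $y\ge n-k$. On $\mathsf{Shift}$, for $u\le A$,
$$N_+(u)\ge\frac n2(1-u+z)>k,\qquad N_-(u)\le\frac n2(1-u-z)<n-k .$$
So the integrand is at least $nz$, and $W_k(\psi_\Delta(X))\ge z\Delta>r$. Item 2 of Lemma 4.1 gives $\mathbb P[W_k(X)>r]\ge2\alpha$, which contradicts item 1 of that lemma. □

### 7.2 Mean squared error

Jaeckel's rule aims at the smallest variance. Without regularity this goal is unattainable, even for two fixed laws and clean data. Take $\gamma=1/3$ in (5.1), and write $\mathbb E_v$ for expectation under $Q_v^{\otimes n}$.

**Proposition 7.2.** *Suppose a sequence of estimators satisfies $\mathbb E_{1/3}\widehat E_n^{\,2}\le e^{o(\sqrt n)}\min_k\mathbb E_{1/3}\overline X_{n,k}^{\,2}$. Then*
$$\liminf_{n\to\infty}\ \mathbb E_0(\widehat E_n-\tfrac12)^2\ge\frac18,\qquad\text{whereas}\qquad\mathbb E_0(\overline X_{n,0}-\tfrac12)^2=\frac{17}{4n}.$$

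*Proof.* The variance of $Q_0$ is $17/4$. Under $Q_{1/3}$, $q_i:=\mathbb P[X_1>i]=2^{-i}/3$ satisfies $4q_i(1-q_i)\le\frac89(\frac34)^i$ for integers $i\ge0$. By Chernoff's bound, for $n\ge2$,
$$\mathbb E_{1/3}M^2\le2\sum_{i\ge0}(2i+1)\left(4q_i(1-q_i)\right)^{n/2}\le56\,(8/9)^{n/2}.$$
Let $N:=\#\{i:X_i\le0\}$. The likelihood ratio of $Q_{1/3}^{\otimes n}$ to $Q_0^{\otimes n}$ is $(8/9)^{n/2}2^{N-n/2}$. The hypothesis therefore gives
$$\mathbb E_0\left[\widehat E_n^{\,2}\,2^{N-n/2}\right]\le e^{o(\sqrt n)} .$$
Thus $\widehat E_n\mathbf 1\{N\ge n/2+y\sqrt n\}\to0$ in $L^2$ under $Q_0$, for each $y>0$. The limiting probability of this event tends to $1/2$ as $y\downarrow0$, and the result follows. □

## 8 Conclusions

For symmetric data, with $\alpha$ and $a$ small, an oracle inequality over all trimmed means can be brought down to the constant $3$ and no further. Our example uses windows close to the median, and it compares the estimator and the oracle at essentially the same confidence level. We leave two questions open.

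**Research direction 1. Moderate confidence.** Our constants are sharp as $\alpha,a\to0$. What is the optimal factor at a fixed level such as $\alpha=0.05$?

**Research direction 2. Unimodal data.** The densities in our example have many modes. Is the factor $1+o(1)$ attainable uniformly over symmetric unimodal laws?
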